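# Battery Sizing for Flow-Based Vertiport Plans: A Large-Market Analysis of Fullest-First Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** The vertiport planning model of Wang, Jacquillat, and Vaze (2022) lets aircraft charge while they wait, and requires only that average waiting time cover average energy use. We ask how large a battery this presupposes. ***Academic/practical relevance:*** The number of idle aircraft at a vertiport fluctuates by as much as its mean, so batteries must carry energy between vertiports. Fluid models miss this effect. ***Methodology:*** We add states of charge to the closed queuing network, keep its static repositioning, and compute the large-market limit of the *shortfall*, the energy per flight that idle-time charging fails to supply. ***Results:*** On every network, dispatching the fullest aircraft minimizes the limiting shortfall among *destination-blind* rules. On large complete networks with equal flights and charging slack $\eta\le1$, this rule reaches a shortfall $\gamma\le 1/4$ with a reserve of $\ln\frac1{\eta+\gamma}+\log_2\ln\frac1\gamma+O(1)$ flights. No rule saves more than the double logarithm plus a constant. First-in-first-out dispatch needs about $1/(2\gamma)$ flights when there is no slack. The upper bound extends to general networks with bounded mean dwell times if charging is budgeted for *arriving* flights, up to an error that vanishes as each vertiport's arrivals spread over many origins. Under the original budget for *departing* flights, destination-blind rules can need a reserve of order $1/(\eta+\gamma)$. ***Managerial implications:*** In these regimes, the dispatch rule and the direction of one planning constraint can change the required battery exponentially.

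**Keywords:** urban aerial mobility • closed queuing networks • battery sizing • dispatch

## 1. Introduction

Electric air taxis carry small batteries and must recharge often. They also spend time parked, because reliable on-demand service requires a stock of idle aircraft at each vertiport. A planner would like the same aircraft to serve both purposes.

Wang, Jacquillat, and Vaze (2022), henceforth WJV, build this idea into their vertiport planning model. Their Equation (18) requires the mean idle stock at each vertiport to supply enough charging time for the flights that leave it. The constraint is linear, and battery capacity does not appear in it.

However, the idle stock in their queuing model is geometrically distributed. Even in a very large market, a vertiport spends a constant fraction of the time with less than half of its mean stock. Aircraft then leave before they have recovered the energy of a flight, and must rely on charge gained elsewhere. This raises three questions. How large a battery does a flow-based plan need? How does the answer depend on which parked aircraft is dispatched? And is Equation (18) the right constraint?

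We give each aircraft a battery that holds one longest flight plus a *reserve* of $b$ such flights. The *shortfall* is the energy per flight that must come from outside the plan, for instance from battery swaps. All results concern the steady state of the closed network, with static repositioning, as the market grows.

The first contribution is an exact formula for the limiting shortfall of *fullest-first* (FF) dispatch on any network (Section 4). A dual certificate shows that FF is optimal among all rules that pick the aircraft before the destination is revealed.

The second contribution is a sharp battery law for large complete networks with equal flights (Section 5.1). Under FF, the shortfall decays exponentially in $b$ when the charging constraint binds, and doubly exponentially when it has slack. Under first-in-first-out (FIFO) dispatch, the corresponding rates are $1/b$ and exponential. With no slack, a 1% shortfall takes a reserve of 7 flights under FF and at least 49 under FIFO.

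The third contribution is a guarantee for general networks (Sections 5.2 and 5.3). It requires that charging be budgeted for arriving flights, and its error term is small when arrivals are spread over many origins. We show that neither requirement can be dropped.

## 2. Literature Review

WJV adapt the car-sharing network of He et al. (2017) and size the fleet by the method of Whitt (1984). Neither planning model tracks individual states of charge. Deng et al. (2020) study closed networks in which charging takes place at separate queues. Pender et al. (2020) derive mean-field limits for scooter batteries, and Lin et al. (2026) approximate spatial queues with battery states.

The closest work is Varma et al. (2023), who dispatch the fullest of several nearby vehicles and also let charging vehicles serve demand. The dispatch idea is therefore not new. Their model is deterministic and spatially homogeneous, and battery size enters through the exponent of a second-order fleet term, under a stability assumption. Afèche et al. (2026) obtain location-specific charge thresholds from the dual of a fluid network model with depot charging. In both papers, local vehicle stocks are deterministic. Here their fluctuations persist in the limit and determine the battery requirement. To our knowledge, neither the optimality of FF in this setting nor the battery law has been established before.

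Three established ideas enter the analysis. FF is earliest-deadline-first service, with the time at which a battery would be full as the deadline. Our thresholds are thus the "frontier" of Doytchinov et al. (2001); see Kruk et al. (2004) for acyclic networks. In our setting, deadlines feed back through the network. Next, doubly exponential tails produced by repeated squaring are familiar from load balancing (Vvedenskaya et al. 1996, Azar et al. 1999), although here nothing is sampled. Finally, FIFO reduces to a finite dam, which we treat by a standard exponential-moment identity.

## 3. Background and Assumptions

### 3.1. Plans and Charging Budgets

We measure energy by the time needed to recharge it. The unit is the energy of the longest flight. A *plan* consists of:

- a set $\mathcal N$ of $k\ge2$ vertiports;
- irreducible flight flows $\lambda_{ij}\ge0$, including repositioning, with $\lambda_{ii}=0$ and $\lambda_i:=\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$;
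- deterministic flight times $t_{ij}>0$ and energies $e_{ij}\in(0,1]$;
- mean idle stocks $m_i>0$.

In WJV's notation, $\lambda_{ij}=\psi_{ij}+\varphi_{ij}$ and $m_i=\rho_i/(1-\rho_i)$, where $\rho_i$ is the service reliability. We write
$$\Lambda=\sum_i\lambda_i,\quad M=\sum_i m_i,\quad p_{ij}=\frac{\lambda_{ij}}{\lambda_i},\quad q_{ji}=\frac{\lambda_{ij}}{\lambda_j},\quad \bar e_j=\sum_i q_{ji}e_{ij}.$$

The *departure budget* and the *arrival budget* with slack $\eta\ge0$ are, respectively,
$$m_j\ge(1+\eta)\sum_l\lambda_{jl}e_{jl},\qquad\forall j\in\mathcal N,\tag{1}$$
$$m_j\ge(1+\eta)\sum_i\lambda_{ij}e_{ij},\qquad\forall j\in\mathcal N.\tag{2}$$
WJV's Equation (18) is (1) with $\eta=0$. The two budgets coincide when all flights have equal energy, or when flows and energies are symmetric. A plan has *spread* $d$ if $q_{ji}\le1/d$ for all $i,j$.

### 3.2. Operations

In a market of size $n$, flows and idle stocks are multiplied by $n$. Thus $\rho_i=nm_i/(1+nm_i)$. The fleet size is $\Gamma_n=\lceil n(M+\sum_{i,j}\lambda_{ij}t_{ij})\rceil$, the smallest that WJV's Equation (16) allows. We assume the following.

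- Flight requests on route $(i,j)$ form independent Poisson processes of rate $n\lambda_{ij}/\rho_i$. A request is served if an aircraft is parked at $i$, and is lost otherwise.
- An aircraft's *deficit* is the energy missing from its battery. The deficit of every parked aircraft falls at unit rate until it reaches zero. Parking and chargers are not capacitated.
- Batteries hold $b+1$ units, with $b>0$. An aircraft that lands with a deficit $x>b$ receives an instantaneous *top-up* of $x-b$. Hence every parked aircraft can fly every route.
- A *rule* selects the parked aircraft that serves each request. It is *destination-blind* if it uses only the past, the time and origin of the request, and independent randomization. FF selects the smallest deficit and FIFO the earliest arrival. Both are destination-blind.

For bookkeeping, the energy and the top-up of a flight are recorded at takeoff. All deficits then lie in $[0,b]$. The numbers $X_i(t)$ of parked aircraft and the flight times do not depend on the rule, and we take this location process to be stationary. The *shortfall* of a rule is
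$$S_n=\limsup_{T\to\infty}\frac{\mathbb E[\text{top-ups during }[0,T]]}{n\Lambda T}.$$

## 4. Large-Market Model

### 4.1. Frozen Dwell Times

Let $W^n_i=X_i(0)/(n\lambda_i)$. This *dwell time* is the time needed to turn over the stock at vertiport $i$. Let $\bar t=\max t_{ij}$. Throughout, $o(n)$ denotes a random error whose expected absolute value is $o(n)$. The bound is uniform over the stated times, the rule, and the deficits at time 0. All proofs are in the appendix.

**Lemma 1.** *$W^n$ converges in law to a vector $W$, where $(\lambda_iW_i)_i$ is distributed as independent exponential variables with means $m_i$, conditioned to sum to $M$. Moreover, for fixed $T$:*

- *route $(i,j)$ has $n\lambda_{ij}(t-s)+o(n)$ takeoffs in $(s,t]$, uniformly over $-\bar t\le s\le t\le T$;*
- *$X_i(t)=n\lambda_iW_i^n+o(n)$, uniformly over $0\le t\le T$.*

Dwell times are therefore random, but nearly constant over any bounded number of flights.

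### 4.2. Threshold Model

Fix dwell times $w\in\mathbb R_+^k$. Let $\nu=(\nu_i)$ be laws on $[0,b]$, which describe deficits at takeoff. To describe landings at $j$, draw $i$ with probability $q_{ji}$, draw $D_i\sim\nu_i$, and set
$$Y_j=D_i+e_{ij},\qquad U_j=\min(Y_j,b).$$
The top-up rate is $\sigma(\nu)=\sum_j\lambda_j\mathbb E(Y_j-b)^+$.

FF holds back the emptiest aircraft and lets the others pass. This suggests the threshold
$$f_j=\min\{f\ge0:\ \mathbb E(U_j-f)^+\le w_j\}.$$
Let $(\Psi_w\nu)_j$ be the law of $\min(U_j,f_j)$. Considering $x\ge f_j$ and $x<f_j$ separately gives
$$\mathbb E\big(\min(U_j,f_j)-x\big)^+=\big(\mathbb E(U_j-x)^+-w_j\big)^+,\qquad\forall x\ge0.\tag{3}$$
The map $\Psi_w$ is monotone in the usual stochastic order. By (3), it is also weakly continuous. Its iterates from the point masses $\delta_b$ and $\delta_0$ thus decrease and increase, respectively, to fixed points.

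To evaluate fixed points, we put a price on deficits. A *certificate* $L$ assigns to each vertiport a number $\theta_j\in[0,1]$ and a nondecreasing $\theta_j$-Lipschitz function $L_j$ on $[0,b]$ with $L_j(0)=0$. Define
$$K_i(x)=\sum_jp_{ij}\Big[(x+e_{ij}-b)^++L_j\big(\min(x+e_{ij},b)\big)\Big],\qquad a_i=\min_{0\le x\le b}\big[K_i(x)-L_i(x)\big],$$
$$V_L(w)=\sum_i\lambda_i(a_i-\theta_iw_i),\qquad\Delta(w)=\sup_LV_L(w).$$
Because $\theta_i\in[0,1]$, we have
$$\Delta(w)\le\Delta(w')+\sum_i\lambda_i(w_i'-w_i)^+,\qquad\forall w,w'.\tag{4}$$

**Proposition 1.** *Every fixed point $\nu$ of $\Psi_w$ satisfies $\sigma(\nu)=\Delta(w)$.*

### 4.3. Optimality of Fullest-First

**Theorem 1.** *For every plan and every $b>0$, the shortfall of FF converges as $n\to\infty$ to*
$$S^{\rm FF}=\mathbb E\,\Delta(W)/\Lambda .$$
*Every sequence of destination-blind rules satisfies $\liminf_nS_n\ge S^{\rm FF}$.*

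One can thus evaluate any plan by sampling $W$ and iterating (3). FF itself needs no knowledge of $W$, the thresholds, or the network.

A fluid model would replace $W_j$ by $m_j/\lambda_j$. If (2) holds and $b\ge1$, then $\delta_0$ is a fixed point for these dwell times, and its shortfall is zero. Under the arrival budget, the entire limiting shortfall therefore comes from the randomness of idle stocks.

## 5. Battery Requirements

Let $\xi$ be exponential with mean 1. For $\kappa\ge1$, define
$$h_\kappa(y)=\mathbb E(y-\kappa\xi)^+,$$
which equals $y-\kappa(1-e^{-y/\kappa})$ for $y\ge0$. This is the average of the right side of (3) over an exponential dwell time. It subtracts about $\kappa$ from large arguments and roughly squares small ones. These two regimes produce the two terms of the battery law. Let $r(\gamma)=\lceil\log_2\log_2(2/\gamma)\rceil$.

**Lemma 2.** *For $\kappa\ge1$, $y>0$, and $\gamma\in(0,1/4]$, applying $h_\kappa$ to $y$ a total of $\lceil y\rceil+r(\gamma)$ times gives a value of at most $\gamma$.*

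### 5.1. Complete Networks

The *complete plan* has $\lambda_{ij}=1/(k-1)$ for $i\ne j$, equal flight times, $e_{ij}=1$, and $m_i=\kappa=1+\eta$. It meets both budgets with equality.

**Theorem 2.** *Consider the complete plan with $\eta\in[0,1]$ and integer $b\ge1$. Let $n\to\infty$ and then $k\to\infty$. For $\gamma\in(0,1/4]$, set*
$$y_0=\kappa\ln\frac{\kappa}{\eta+\gamma},\qquad y_{x+1}=h_\kappa(y_x)-\gamma .\tag{5}$$

*(a) The shortfall of FF converges. The least reserve for which the limit is at most $\gamma$ is $b^{\rm FF}=\min\{x:y_x\le0\}$. It satisfies $b^{\rm FF}\le\lceil y_0\rceil+r(\gamma)$ and, uniformly in $\eta$ and $\gamma$,*
$$b^{\rm FF}=\ln\frac1{\eta+\gamma}+\log_2\ln\frac1\gamma+O(1).$$

*(b) The shortfall of FIFO converges to a limit $s$ with*
$$\frac{\eta}{e^{\beta(b+1)}-1}\le s\le\frac{\eta}{e^{\beta b}-1},$$
*where $\beta\in(0,2\eta]$ solves $e^\beta=1+\kappa\beta$. For $\eta=0$, the bounds are $\frac1{2(b+1)}\le s\le\frac1{2b}$.*

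*(c) Under any rule, even a clairvoyant one, the lower limit of the shortfall is at least $\kappa e^{-b/\kappa}-\eta$. Reaching $\gamma$ thus requires $b\ge y_0$.*

By Theorem 1, no destination-blind rule improves on part (a). By part (c), no rule at all saves more than $r(\gamma)$ flights of reserve. This is three flights at $\gamma=1\%$.

### 5.2. General Networks

The next result allows arbitrary flows, flight lengths, and idle stocks.

**Theorem 3.** *Suppose a plan has spread $d$ and meets the arrival budget (2) with slack $\eta\in[0,1]$. Let $\bar\kappa=\max_jm_j/\lambda_j$, let $\gamma\in(0,1/4]$, and set*
$$\bar y=(1+\eta+\gamma)\ln\Big(1+\frac1{\eta+\gamma}\Big)=\ln\frac1{\eta+\gamma}+O(1).$$
*If $b\ge\lceil\bar y\rceil+r(\gamma)$, then*
$$S^{\rm FF}\le2\gamma+\frac{\bar y+1+\bar\kappa/2}{\sqrt d}.$$

As $d\to\infty$ with $\bar\kappa$ bounded, Theorem 2 shows that this reserve is best possible for destination-blind rules, up to an additive constant.

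### 5.3. Necessity of the Two Conditions

**Proposition 2.** *Let $b,d\ge1$ be integers.*

*(a) Some plan with $2(d+1)$ vertiports, spread $d$, and $\bar\kappa=1$ meets both budgets with $\eta=0$, and yet every rule has*
$$\liminf_nS_n\ge\frac1{4\sqrt{d+1}}.$$

*(b) For every $\eta\in[0,1]$, some plan with spread $d$ and $\bar\kappa\le3/2$ meets the departure budget (1) with slack $\eta$, and yet every destination-blind rule has*
$$\liminf_nS_n\ge\frac1{32b+8}-\frac{3\eta}8 .$$

Part (a) shows that the exponent of $d$ in Theorem 3 cannot be improved, however large the battery. Its plan consists of two weakly linked clusters, between which the idle fleet drifts slowly.

Part (b) shows that a guarantee of $\gamma$ over all plans satisfying (1) requires $4b+1\ge1/(8\gamma+3\eta)$, however large the spread. In its plan, aircraft that land at the same vertiport have similar energy histories, so choosing among them helps little.

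## 6. Managerial Insights

Table 1 evaluates Theorem 2.

**Table 1.** Least Integer Reserve, in Flights, on Large Complete Networks

| Slack $\eta$ | Shortfall $\gamma$ | FIFO | FF | Lower bound for any rule |
|---|---|---|---|---|
| 0 | 1% | 49 or 50 | 7 | 5 |
| 0 | 0.1% | 499 or 500 | 10 | 7 |
| 10% | 1% | 12 or 13 | 5 | 3 |
| 10% | 0.1% | 24 or 25 | 5 | 3 |

Three lessons follow in the regimes studied.

- *Dispatch can substitute for battery capacity.* Under FF, a tenfold reduction in shortfall costs about $\ln10$ more flights of reserve when there is no slack, and very little when there is. Under FIFO without slack, it multiplies the reserve by about ten.
- *Some slack is valuable.* When the charging budget binds, almost every minute of parking must be used. Batteries must then be large enough to absorb the longest stays.
- *Charging should be budgeted on arrival when dispatch is destination-blind.* Constraint (2) and the spread condition $d\lambda_{ij}\le\lambda_j$ are linear in WJV's variables. Adding them leaves the planning model in the same problem class.

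The table reports limits. It is not a forecast for networks of the size in WJV's case studies, which have at most ten vertiports. For such networks, Theorem 3 is uninformative and Theorem 1 is the relevant large-market formula.

## 7. Conclusion

A flow-based charging constraint carries an implicit battery requirement. In large markets with static repositioning, we have characterized it on every network for the best destination-blind rule. On large complete networks, we have determined it up to an additive constant.

Several questions remain open. We give no convergence rate in the market size. We do not know whether rules that see destinations can remove the double logarithm, or restore a logarithmic guarantee under the departure budget. State-dependent repositioning, or grounding aircraft in place of topping them up, would change the law of the idle stocks and require a separate analysis.

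## Appendix. Proofs

### A.1. Proof of Lemma 1

The location process is a closed network of exponential single-server nodes and infinite-server nodes. Its stationary law has product form (Baskett et al. 1975):
$$\mathbb P(X=x)\ \propto\ \mathbb P\Big(Z=\Gamma_n-\sum_ix_i\Big)\prod_i\rho_i^{x_i},$$
where $Z$ is Poisson with mean $n\sum\lambda_{ij}t_{ij}$. Uniformly over $x_i\le\Gamma_n$, we have $\rho_i^{x_i}=\exp(-x_i/(nm_i)+O(1/n))$. These weights are bounded away from zero and infinity, and there are polynomially many states. Poisson concentration therefore gives $\sum_iX_i/n\to M$ in probability. Conditioning on this sum and passing to Riemann sums gives the law of $W$.

Since $W_i>0$ almost surely, $\mathbb P(X_i=0)\to0$. The expected number of lost requests in $[-\bar t,T]$ is thus $o(n)$. The takeoff estimate follows from the uniform law of large numbers for Poisson processes and from $\rho_i\to1$. Landings are delayed takeoffs and flows are balanced, which gives the estimate for $X_i(t)$. ∎

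### A.2. Proof of Proposition 1

Let $\nu$ be a fixed point, so that $D_i$ has the law of $\min(U_i,f_i)$. For any certificate, the identity $\lambda_jq_{ji}=\lambda_ip_{ij}$ gives
$$\sigma(\nu)+\sum_j\lambda_j\mathbb EL_j(U_j)=\sum_i\lambda_i\mathbb EK_i(D_i).$$
Hence
$$\sigma(\nu)=\sum_i\lambda_i\Big\{\mathbb E\big[K_i(D_i)-L_i(D_i)\big]-\mathbb E\big[L_i(U_i)-L_i(\min(U_i,f_i))\big]\Big\}.\tag{6}$$
The first expectation is at least $a_i$. The second is at most $\theta_i\mathbb E(U_i-f_i)^+\le\theta_iw_i$. Thus $\sigma(\nu)\ge V_L(w)$.

We now construct a certificate that attains equality. Call $j$ *slack* if $\mathbb EU_j<w_j$, in which case $f_j=0$. At every other vertiport, $\mathbb E(U_j-f_j)^+=w_j$.

Follow an aircraft whose itinerary is a Markov chain with transition matrix $p$. When it flies $(i,j)$ with takeoff deficit $x$, there are three cases:

- if $x+e_{ij}\ge b$, stop and declare success;
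- otherwise, if $j$ is slack, stop without success;
- otherwise, continue from $j$ with deficit $\min(x+e_{ij},f_j)$.

Let $\pi_i(x)$ be the probability of eventual success from $(i,x)$. Coupling itineraries shows that $\pi_i$ is nondecreasing. Set $\ell_j=0$ if $j$ is slack and $\ell_j(x)=\pi_j(\min(x,f_j))$ otherwise. Define $L_j(x)=\int_0^x\ell_j$ and $\theta_j=\ell_j(b)$. This is a certificate.

Conditioning on the first flight gives, for almost every $x$,
$$K_i'(x)=\sum_jp_{ij}\big[\mathbf 1\{x+e_{ij}\ge b\}+\mathbf 1\{x+e_{ij}<b\}\,\ell_j(x+e_{ij})\big]=\pi_i(x).$$
So $K_i-L_i$ is nondecreasing, and it is constant on $[0,f_i]$. The first expectation in (6) therefore equals $a_i$. Also, $\ell_i=\theta_i$ on $[f_i,b]$, so the second equals $\theta_i\mathbb E(U_i-f_i)^+=\theta_iw_i$. ∎

### A.3. Proof of Theorem 1

We bound the expected top-ups in a window $[0,T]$, uniformly over initial deficits. By stationarity of the location process, the same bounds hold in every later window of length $T$.

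**Lower bound.** Fix $\varepsilon>0$. The vectors $W^n$ lie in a fixed compact set, and the functions $V_L$ are uniformly Lipschitz. We can thus choose $L$ from a finite family, as a function of $W^n$, so that $V_L(W^n)\ge\Delta(W^n)-\varepsilon$.

Give potential $L_j(x)$ to each aircraft with deficit $x$ that is parked at or flying to $j$. The total potential stays in $[0,b\Gamma_n]$. Charging at $j$ lowers it at a rate of at most $\theta_jX_j(t)$.

Under a destination-blind rule, the destination of a takeoff from $i$ has law $(p_{ij})_j$ given the past and the chosen aircraft. If that aircraft has deficit $x$, its top-up plus its change in potential has conditional mean $K_i(x)-L_i(x)\ge a_i$. By Lemma 1, the expected top-ups are at least
$$nT\big(\mathbb E\Delta(W^n)-\varepsilon\big)-b\Gamma_n-o(n).$$
Divide by $n\Lambda T$, and let $n\to\infty$, $T\to\infty$, and $\varepsilon\to0$, in that order.

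**Upper bound for FF.** Fix $\varepsilon>0$ and $w\ge0$. Work on an event, determined by $W^n$, on which $W_i^n\ge w_i+\varepsilon$ for all $i$. Let $\nu^r=\Psi_w^r\delta_b$ and $\tau_r=r(\bar t+b)$. Let $N_i(x;s,t)$ count the takeoffs from $i$ in $(s,t]$ with deficit above $x$. We claim that, for each $r$ and each $x$,
$$N_i(x;s,t)\le n\lambda_i(t-s)\,\nu_i^r\big((x,\infty)\big)+o(n),\qquad\text{uniformly over }\tau_r\le s\le t\le T.\tag{7}$$
Lemma 1 gives (7) when $r=0$ or $x<0$. Assume that (7) holds for $r$, and define $U_j$ and $f_j$ from $\nu^r$.

*Step 1: landings.* The number of takeoffs counted by $N_i$ that go to $j$ equals $p_{ij}N_i$ plus a martingale increment. The martingale has variance $O(n)$, so it is uniformly $o(n)$ by Doob's inequality. Apply (7) at level $x-e_{ij}$ and sum over $i$. For $s\ge\tau_r+\bar t$, this gives
$$\#\{\text{landings at }j\text{ in }(s,t]\text{ with deficit}>x\}\le n\lambda_j(t-s)\,\mathbb P(U_j>x)+o(n).\tag{8}$$

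*Step 2: levels $x\ge f_j$.* Let $t\ge\tau_{r+1}$. An aircraft parked at $j$ at time $t$ with deficit above $f_j$ landed at some time $t-u$, with $u<b$, and had deficit above $f_j+u$ on landing. Split $[0,b)$ into equal intervals of length $\delta\le\varepsilon/2$. By (8), the number of such aircraft is at most
$$n\lambda_j\delta\sum_{l\ge0}\mathbb P(U_j>f_j+l\delta)+o(n)\le n\lambda_j(w_j+\varepsilon/2)+o(n).$$
But $X_j(t)\ge n\lambda_j(w_j+\varepsilon)-o(n)$. Outside an event of vanishing probability, an aircraft with deficit at most $f_j$ is therefore available throughout $[\tau_{r+1},T]$. FF then never dispatches a larger deficit. The exceptional event contributes $o(n)$ takeoffs, by Lemma 1. This proves (7) for $r+1$ and $x\ge f_j$.

*Step 3: levels $0\le x<f_j$.* Let $\tau_{r+1}\le s\le t\le T$. If $N_j(x;s,t)>0$, let $s'$ be the last takeoff that it counts. At time $s'$, no parked aircraft has deficit at most $x$. Every aircraft that landed in $(s,s']$ with deficit at most $x$ has thus already left, with deficit at most $x$.

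So $N_j(x;s,t)$ is at most the number of takeoffs in $(s,s']$ minus the number of these landings. Total takeoffs and total landings in $(s,s']$ differ by $o(n)$. Hence (8) gives
$$N_j(x;s,t)\le n\lambda_j(t-s)\,\mathbb P(U_j>x)+o(n).$$
Since $\mathbb P(U_j>x)=\nu_j^{r+1}((x,\infty))$ for $x<f_j$, the induction is complete.

*Step 4: top-ups.* The top-ups on route $(i,j)$ equal the integral, over $y\in[b,b+1]$, of the number of takeoffs on that route with deficit above $y-e_{ij}$. Each top-up is at most 1. By (7), the martingale estimate of Step 1, and dominated convergence, the top-ups in $[0,T]$ are at most
$$n\Lambda\tau_r+nT\sigma(\nu^r)+o(n).$$

When $\min_iW_i^n\ge\varepsilon$, apply this bound with $w_i=\varepsilon(\lfloor W_i^n/\varepsilon\rfloor-1)$. Only finitely many vectors $w$ arise. By Proposition 1, a single $r$ gives $\sigma(\nu^r)\le\Delta(w)+\varepsilon\Lambda$ for all of them. By (4), $\Delta(w)\le\Delta(W^n)+2\varepsilon\Lambda$. When $\min_iW_i^n<\varepsilon$, bound the top-ups by the number of takeoffs. We obtain
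$$\limsup_nS_n\le\mathbb E\Delta(W)/\Lambda+3\varepsilon+\mathbb P\big(\min_iW_i\le\varepsilon\big)+\tau_r/T .$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### A.4. Proof of Lemma 2

The function $h_\kappa$ is nondecreasing and at most $h_1$, so we may take $\kappa=1$. For $u\ge0$, we have $h_1(u)=u-1+e^{-u}\le\min(u,u^2/2)$.

Let $u_0=y,u_1,\dots$ be the iterates. While they exceed 1, they fall by at least $1-1/e$ per step. The sum of $e^{-u_l}$ over these steps is thus at most $e^{-1}/(1-e^{-(1-1/e)})<1$. It follows that $u_{\lceil y\rceil}\le1$.

After $r$ further steps, repeated squaring gives $u_{\lceil y\rceil+r}\le2^{1-2^r}$. This is at most $\gamma$ for $r=r(\gamma)$. ∎

### A.5. Proof of Theorem 2

We begin with an energy balance that holds for all rules.

**Lemma 3.** *For every plan and every sequence of rules, possibly clairvoyant,*
$$\liminf_n\Lambda S_n\ge\mathbb E\max_{A\subseteq\mathcal N}\Big[\sum_{j\in A}\lambda_j\big(\bar e_j-\min(W_j,b)\big)-b\sum_{i\in A,\,j\notin A}\lambda_{ij}\Big].$$

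*Proof.* Over a window $[0,T]$, track the total deficit of the aircraft parked in or flying to $A$. It stays in $[0,b\Gamma_n]$. Each flight ending in $A$ adds at least its energy minus its top-up. Each flight from $A$ to its complement removes at most $b$. Charging at $j$ removes at most $\int_0^TX_j(t)\,dt$, and at most $b$ per stay.

These bounds hold on every sample path and for every $A$. By Lemma 1, the top-ups are at least $nT$ times the displayed maximum evaluated at $W^n$, minus $2b\Gamma_n+o(n)$. Let $n\to\infty$ and then $T\to\infty$. ∎

In the complete plan, we may write $W_j=\kappa\xi_j/(k^{-1}\sum_i\xi_i)$ with independent copies $\xi_j$ of $\xi$. We abbreviate $h_\kappa$ to $h$.

**Part (c).** Take $A=\mathcal N$ in Lemma 3. The shortfall bound is $1-\mathbb E\min(W_1,b)$, which tends to $\kappa e^{-b/\kappa}-\eta$.

**Part (a).** Given $W$, take a fixed point of $\Psi_W$ and let $g(x)=k^{-1}\sum_i\mathbb E(D_i-x)^+$. Set $s=g(b-1)$, which equals $\Delta(W)/k$ by Proposition 1. Set $v_x=g(x-1)-s$ for $x=0,\dots,b$.

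For every $j$, we have $\mathbb E(U_j-x)^+=v_x+O(b/k)$. By the law of large numbers, $k^{-1}\sum_j(v-W_j)^+\to h(v)$ almost surely, uniformly on $[0,b]$. Averaging (3) over $j$ thus gives $g(x)=h(v_x)+o(1)$. Since $g(-1)=g(0)+1$, every limit point of $(s,v)$ satisfies
$$v_0=h(v_0)+1-s,\qquad v_{x+1}=h(v_x)-s\quad(0\le x<b),\qquad v_b=0.$$
The first equation gives $v_0=\kappa\ln(\kappa/(\eta+s))$. The value of $v_b$ produced by the recursion is then strictly decreasing in $s$. So the solution is unique, and $S^{\rm FF}$ converges to it by bounded convergence. Moreover, $s\le\gamma$ exactly when $y_b\le0$ in (5).

Since $y_b\le h^b(y_0)-\gamma$, where $h^b$ is the $b$-fold iterate, Lemma 2 gives $b^{\rm FF}\le\lceil y_0\rceil+r(\gamma)$.

For the lower bound, note that $y_0\ge1-\gamma\ge3/4$. While $y_x>0$, the sequence decreases and
$$y_x-y_{x+1}=\kappa(1-e^{-y_x/\kappa})+\gamma\le1.$$
Thus $y_{x_0}\ge1/2$ for $x_0=\lfloor y_0-1/2\rfloor$.

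On $[0,1]$, Taylor's formula gives $h(u)\ge u^2/(3\kappa)\ge u^2/6$. Let $z_r=12\cdot24^{-2^r}$, so that $z_0=1/2$ and $z_{r+1}=z_r^2/12$. If $y_{x_0+r}\ge z_r$ and $z_{r+1}\ge\gamma$, then $y_{x_0+r+1}\ge2z_{r+1}-\gamma\ge z_{r+1}$. Hence
$$b^{\rm FF}>x_0+\big\lfloor\log_2\log_{24}(12/\gamma)\big\rfloor .$$
Finally, $y_0=\ln(1/(\eta+\gamma))+O(1)$, uniformly over the stated ranges.

**Part (b).** Fix an integer $R$. Consider an aircraft that starts full at a uniformly chosen vertiport, moves according to $p$, and stays exactly $w_j$ at each $j$. Let $c_R(w)$ be its expected total top-up over $R$ flights. Changing the initial deficit changes this total by at most $b$. Changing one stay by $\delta$ changes it by at most $\delta$.

Under FIFO, an aircraft that lands at $j$ in a bounded window finds $nW_j^n+o(n)$ aircraft ahead of it, and they leave at rate $n$. By Lemma 1, all such stays are $W_j^n+o(1)$, uniformly in probability. Itineraries are generated by fresh draws from $p$.

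Attach to each flight its own top-up and those of the same aircraft's next $R-1$ flights. The mean attached amount is within $b+o(1)$ of $\mathbb Ec_R(W)$. Summing over flights in $[0,T]$ counts each top-up $R$ times, apart from a boundary error of at most $R^2\Gamma_n$. All limit points of $S_n$ thus lie within $b/R$ of $\mathbb Ec_R(W)/R$. As $R$ is arbitrary, $S_n$ converges.

As $k\to\infty$, the vertiports visited in $R$ flights are distinct with probability tending to 1. Their dwell times converge to independent copies of $\kappa\xi$. Letting $R\to\infty$, the shortfall converges to $s=\mathbb EO$ in the stationary chain
$$O=(D+1-b)^+,\qquad U=D+1-O,\qquad D'=(U-\kappa\xi)^+ .$$
This chain has a unique stationary law, since each step reaches 0 with probability at least $e^{-b/\kappa}$.

Let $\eta>0$ and $I=(\kappa\xi-U)^+$. Stationarity gives $\mathbb EI=\eta+s$. Given $I>0$, the variable $I$ is exponential with mean $\kappa$. Therefore
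$$\mathbb Ee^{\beta D'}=\mathbb Ee^{\beta(U-\kappa\xi)}+\mathbb E(1-e^{-\beta I})=\frac{\mathbb Ee^{\beta U}+\beta(\eta+s)}{1+\kappa\beta}.$$
We also have $\mathbb Ee^{\beta U}=e^\beta\,\mathbb Ee^{\beta D}-e^{\beta b}\,\mathbb E(e^{\beta O}-1)$. Using $e^\beta=1+\kappa\beta$ and $\mathbb Ee^{\beta D'}=\mathbb Ee^{\beta D}$, we obtain
$$e^{\beta b}\,\mathbb E(e^{\beta O}-1)=\beta(\eta+s).$$
Since $0\le O\le1$, we have $\beta O\le e^{\beta O}-1\le\beta e^\beta O$. So $e^{\beta b}s\le\eta+s\le e^{\beta(b+1)}s$, as claimed.

The relation $\kappa=(e^\beta-1)/\beta$ gives $\beta\le2\eta$, and $\beta/\eta\to2$ as $\eta\to0$. The sensitivity bound for stays shows that $s$ is 1-Lipschitz in $\kappa$. The case $\eta=0$ follows by taking limits. ∎

### A.6. Proof of Theorem 3

Let $\kappa=1+\eta+\gamma$ and $h=h_\kappa$. The definition of $\bar y$ gives $h(\bar y)=\bar y-1$. We first treat the independent dwell times $w_j=\kappa\bar e_j\xi_j$.

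*Step 1: a common profile.* Set $G(x)=h^{x+1}(\bar y)$ at integers $x\ge-1$. Interpolate linearly, and extend with slope $-1$ to the left. The decrements $G(x-1)-G(x)=\kappa(1-e^{-G(x-1)/\kappa})$ at integers $x\ge0$ start at 1 and decrease. So $G$ is convex, decreases to 0, and has slope $-1$ on $(-\infty,0]$.

Convexity of $h$ gives $h(G(x-1))\le G(x)$ for all real $x\ge0$. Lemma 2 gives $G(b-1)\le\gamma$. Define
$$H_j(x)=(1-\bar e_j)G(x)+\bar e_jG(x-1),\qquad g_j(x)=\big(H_j(x^+)-w_j\big)^++(-x)^+ .$$
For $x\ge0$, we have $g_j(x)\le(1-\bar e_j)G(x)+\bar e_j(G(x-1)-\kappa\xi_j)^+$. Hence $\mathbb Eg_j(x)\le G(x)$ for $x\ge0$, and thus for all $x$. By convexity of $G$,
$$\sum_iq_{ji}\,\mathbb Eg_i(x-e_{ij})\le\sum_iq_{ji}G(x-e_{ij})\le H_j(x).\tag{9}$$

*Step 2: fluctuations.* Define
$$Z_j(x)=\sum_iq_{ji}\big[g_i(x-e_{ij})-\mathbb Eg_i(x-e_{ij})\big],\qquad z_j=\sup_{x\ge0}|Z_j(x)|.$$
The function $Z_j$ is Lipschitz and tends to 0 at infinity. For almost every $x$, its derivative is a sum of independent centered indicators with deterministic coefficients. The $i$th coefficient is at most $q_{ji}|G'(x-2)|$ in absolute value. Since $\sum_iq_{ji}^2\le1/d$,
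$$\mathbb Ez_j\le\int_0^\infty\mathbb E|Z_j'(x)|\,dx\le\frac1{2\sqrt d}\int_0^\infty|G'(x-2)|\,dx=\frac{\bar y+1}{2\sqrt d}.\tag{10}$$

*Step 3: absorbing the fluctuations.* Fix the $\xi_j$, and iterate $\Psi_{w+z}$ from $\delta_0$. We claim that every iterate satisfies $\mathbb E(D_i-x)^+\le g_i(x)$ for all $i$ and $x$. This holds initially. If it holds for one iterate, then (9) gives
$$\mathbb E(U_j-x)^+\le\mathbb E(Y_j-x)^+\le H_j(x)+z_j,\qquad\forall x\ge0.$$
By (3), the next iterate satisfies the claim for $x\ge0$. It then does so for $x<0$, where both sides have slope $-1$.

Passing to the limiting fixed point and applying Proposition 1 gives
$$\Delta(w+z)\le\sum_j\lambda_j\big(H_j(b)+z_j\big)\le\gamma\Lambda+\sum_j\lambda_jz_j .$$
By (4) and (10), $\mathbb E\Delta(w)\le\Lambda\big(\gamma+(\bar y+1)/\sqrt d\big)$.

*Step 4: returning to the plan.* Let $\widetilde W_j=m_j\xi_j/\lambda_j$. The arrival budget gives $(w_j-\widetilde W_j)^+\le\gamma\xi_j$. By (4), $\mathbb E\Delta(\widetilde W)\le\mathbb E\Delta(w)+\gamma\Lambda$.

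It remains to condition on $Q=\sum_jm_j\xi_j$. We use the following theorem of Efron (1965): for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function, given their sum, is nondecreasing in that sum.

By (4), both $-\Delta(\widetilde W)$ and $\Delta(\widetilde W)+Q$ are nondecreasing in each $m_j\xi_j$. So $F(u)=\mathbb E[\Delta(\widetilde W)\mid Q=u]$ satisfies $F(M)\le F(u)+(u-M)^+$ for all $u>0$. Since $\mathbb EQ=M$,
$$\mathbb E\Delta(W)=F(M)\le\mathbb E\Delta(\widetilde W)+\frac12\Big(\sum_jm_j^2\Big)^{1/2}.$$
The spread condition gives $\lambda_i=\sum_j\lambda_{ij}\le\Lambda/d$, so $\sum_jm_j^2\le\bar\kappa^2\Lambda^2/d$. Combining these bounds with Theorem 1 completes the proof. ∎

### A.7. Proof of Proposition 2

**Part (a).** Take two clusters of $r=d+1$ vertiports, with flow $1/d$ on each route within a cluster. Join them by a perfect matching, with flow $\delta\in(0,1/d]$ in each direction on each matched pair. Set $e_{ij}=1$ and $m_j=\lambda_j=1+\delta$.

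The first cluster's share $B$ of the idle fleet has a $\mathrm{Beta}(r,r)$ law. Apply Lemma 3 with $A$ the cluster that has the smaller share. This gives
$$\liminf_nS_n\ge\mathbb E\Big|B-\frac12\Big|-\frac{b\delta}2=\frac1{2\cdot4^r}\binom{2r}{r}-\frac{b\delta}2 .$$
For $r\ge2$, we have $4^{-r}\binom{2r}{r}>1/(2\sqrt r)$. A small enough $\delta$ therefore yields the claim.

**Part (b).** Let $J=4b$. Place $d$ vertiports in each group $(v,c)$, where $v\in\{0,\dots,J\}$ is a level and $c\in\mathbb Z_3$. Each vertiport in group $(v,c)$ sends flow $1/(2d)$:

- to each vertiport in group $(\min(v+1,J),c+1)$, with energy 1;
- to each vertiport in group $(\max(v-1,0),c+1)$, with energy $1/2$.

The flows are balanced and irreducible, with $\lambda_j=1$ and spread $2d$. No pair is flown in both directions, so the energies extend to a symmetric metric. Flight times can be taken proportional to it.

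Set $m_j=3(1+\eta)/4$, so that (1) holds with equality. By symmetry, $\mathbb EW_j=m_j$. The mean arriving energy $\bar e_j$ is 1 at level $J$, $1/2$ at level 0, and $3/4$ elsewhere.

Use the certificate $L_j(x)=\theta_jx$, with $\theta_j=v/J$ at level $v$. Since $\theta_j\le1$, we have $K_i(x)\ge\sum_jp_{ij}\theta_j(x+e_{ij})$. The quantity $\sum_jp_{ij}\theta_j-\theta_i$ equals $-1/(2J)$ at level $J$ and is nonnegative elsewhere. Hence
$$a_i\ge\sum_jp_{ij}\theta_je_{ij}-\frac b{2J}\,\mathbf 1\{i\text{ is at level }J\}.$$
Summing over $i$ gives $\sum_j\theta_j\bar e_j$ for the first term. The average of $\theta_j$ is $1/2$, and each level holds a fraction $1/(J+1)$ of the vertiports. Therefore
$$S^{\rm FF}\ge\frac{\mathbb EV_L(W)}\Lambda\ge\frac1{J+1}\Big(\frac14-\frac b{2J}\Big)-\frac{3\eta}8=\frac1{32b+8}-\frac{3\eta}8 .$$
Theorem 1 extends this bound to all destination-blind rules. ∎
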